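# Degeneracy in clone mixture models under genetic drift and the number of reads needed to remove it

Claude

*Autonomous unpublished manuscript*

## Abstract

Bulk sequencing measures the frequency of each mutation but not which mutations share a cell, so many sets of clones can explain the same data. For the perfect phylogeny mixture (PPM) model, Marangola, Sheikholeslami and Bento showed that noiseless, continuous observation of independent Brownian abundances excludes the trees that differ from the truth by one leaf. We study how many reads it takes to exclude every alternative, with and without a perfect phylogeny.

We assume that at most $q$ clones, each of initial abundance at least $a$, follow the Wright–Fisher diffusion with a known time scale and no new mutations. Each read reports one site of one cell, and the clones must be recovered with probability $0.9$. Suppose that the observation window has length at least $a$ and that the unknown fitnesses are bounded by $a^{-1/2}$.

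Under the PPM model with $a\le c/q$, the optimal number of reads is $q/a^3$, up to powers of $\log q$. For arbitrary genotypes, with $q$ and the number of sites fixed and $a\to0$, it is of order $a^{-(3K-1)}$. Here $K$ is the least power of two above $\lfloor\log_2q\rfloor$, and we require that $\lfloor\log_2q\rfloor$ is not itself a power of two. With $q-1$ sites and $a=c/q$, the cost is $q^4$ up to logarithms under a perfect phylogeny, and lies between $e^{c\log^2q}$ and $e^{C\log^3q}$ without one. The lower bounds hold for all adaptive designs, even with unlimited observation time.

## I. Introduction

The mutation frequencies $F$ of a tumor or a microbial population satisfy $F=UM$, where the columns of $U$ are the genotypes of its clones and $M$ holds their abundances. The PPM model requires $U$ to be the ancestry matrix of a tree [2]. Even then, several matrices $U$ often explain the same $F$ [3]. This is called *degeneracy*.

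Marangola, Sheikholeslami and Bento [1] asked which temporal constraints provably reduce degeneracy. They found that the useful information lies in the quadratic variation of the abundances. They left open what happens when clones are correlated, when all trees compete, and when observations are noisy.

A small example shows what is at stake. Consider two populations on two sites:

$$
\mu(00,10,01)=(\tfrac12-a,\ \tfrac12,\ a),\qquad \mu'(00,10,11)=(\tfrac12,\ \tfrac12-a,\ a).
$$

Both have mutation frequencies $(\frac12,a)$, but the rare clone has different parents. Under genetic drift the two frequencies covary at rate $-a/2$ in the first population and $+a/2$ in the second. A perfect observer can therefore tell them apart immediately.

An observer with finitely many reads cannot simply wait for the evidence to accumulate, because the rare clone usually dies after a time of order $a$. We show that this example costs about $a^{-3}$ reads. If the clones need not form a perfect phylogeny, the worst-case cost is $a^{-5}$ on two sites and $a^{-11}$ on three. As the number of clones grows, it exceeds every polynomial.

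### A. Paper organization and summary of main results

Sections II–IV give notation, background and related work. Section V states the theorems and derives them from lemmas proved in the appendices. Section VI concludes. Under Wright–Fisher dynamics and single-site reads, the results are the following.

- With perfect observations there is no degeneracy, whatever the genotypes are (Proposition 1).
- Under the PPM model, we determine the worst-case number of reads up to logarithms, jointly in $q$, $a\le c/q$ and the window length, provided selection is not too strong (Theorem 1).
- For arbitrary genotypes, we give upper and lower bounds that are explicit in all parameters (Theorem 2). They show that the infinite sites assumption, although unnecessary for uniqueness, lowers the cost from quasi-polynomial to polynomial (Corollary 2).

## II. Notation

**Genotypes and states.** There are $L$ sites, and a genotype is a vector $g\in\{0,1\}^L$. A *state* is a probability distribution on genotypes, and its *clones* are the points of its support. The state at time $t$ is $M_t$. We write $E_i=\{g:g_i=1\}$ and $F_{i,t}=M_t(E_i)$. A *subcube of codimension $k$* is obtained by fixing the values of $k$ sites.

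**Probability and norms.** The $L^p$ norm of a random variable is $\|\cdot\|_p$, always with $p\ge2$. Euclidean and Frobenius norms are written $|\cdot|$. Quadratic covariations, or brackets, are written $\langle\cdot,\cdot\rangle$. TV denotes total variation distance.

**Constants.** The letters $c,C$ denote positive absolute constants that may change between occurrences.

## III. Background

### A. The PPM model

In the PPM model, $q$ clones are the nodes of a rooted tree. The root carries no mutation. Each other clone $i\in\{1,\dots,q-1\}$ carries mutation $i$ and the mutations of its ancestors. Thus $L=q-1$, and the set of clones determines the tree. We omit the symbolic root mutation of [1], whose frequency is always one.

### B. Genetic drift

The Wright–Fisher diffusion with fitness process $s_t(g)$ satisfies

$$
\begin{aligned}
dM_t(g)&=M_t(g)\,(s_t(g)-\bar s_t)\,dt+dN_t(g),\\
d\langle N(g),N(g')\rangle_t&=M_t(g)\,(\mathbb 1_{g=g'}-M_t(g'))\,dt .
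\end{aligned}\tag{1}
$$

Here $\bar s_t=\sum_gM_t(g)s_t(g)$ and the $N(g)$ are continuous martingales. One unit of time corresponds to $N_e$ generations, where $N_e$ is the effective population size.

The process is *neutral* if $s=0$. The neutral martingale problem is well posed [6]. In particular, deleting a site from a neutral process gives a neutral process on the remaining sites. For any sets of genotypes $E,E'$, equation (1) gives

$$
\frac{d}{dt}\langle M(E),M(E')\rangle_t=M_t(E\cap E')-M_t(E)M_t(E').\tag{2}
$$

## IV. Related work

Non-uniqueness in the PPM model is studied in [3], and for multi-state characters in [5]. Longitudinal constraints on births and deaths were proposed in [4]. The closest work is [1]. It shows that those constraints do not reduce degeneracy under a genericity assumption. It also shows that a bound on quadratic variation excludes one-leaf changes in a Brownian ensemble. We take from [1] the idea of using quadratic variation, but do not use its theorems.

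Several methods infer linkage or haplotypes from allele frequencies in multiple samples [7]–[10]. In particular, Li and Barton [7] estimate pairwise linkage from products of frequency changes, which is the two-site case of (2). We know of no earlier matching bounds on the number of reads needed to recover clones under drift.

Three ingredients come from other fields.

- Our covariation statistic is Zhou's noise-corrected realized variance [11]. The square-root loss of resolution when volatility is estimated from a noisy or estimated path is known from [12]–[14].
- Lemma 5 is the partial identification argument of Wigderson and Yehudayoff [15].
- Pulling two diffusions together and paying for the added drift through Girsanov's theorem is the asymptotic coupling method; see [16].

Our lower bounds have to carry such a coupling through the extinction of a clone, with control of the dependence on $q$.

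## V. Main results

### A. The inference problem

**Assumption 1 (dynamics).** The population satisfies (1) on $[0,T]$, where $0<T\le\infty$. The fitness process is unknown, progressively measurable, and satisfies $|s_t(g)|\le\beta$.

**Assumption 2 (reads).** A procedure makes at most $R$ queries $(i,t)$ with $t\in[0,T]$. Given the population path and the earlier answers, the answer to $(i,t)$ is Bernoulli with mean $F_{i,t}$. Queries may depend on earlier answers and on private randomness, and need not be in chronological order.

**Definition 1.** The *cost* of a class of states is the least $R$ for which some procedure outputs the clones of $M_0$ with probability at least $0.9$, for every $M_0$ in the class and every fitness process allowed by Assumption 1. We consider two classes, in both of which every clone has initial abundance at least $a$:

- $R_{\rm PPM}$ is the cost of the PPM states with $q$ clones.
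- $R_{\rm all}$ is the cost of all states on $L$ sites with at most $q$ clones.

*Discussion of the assumptions.* Clones are correlated through both drift and selection, and fitness may depend on the whole past. Assumption 2 allows the population to be archived at all times and sequenced later. Our upper bounds do not use this freedom: their queries are fixed in advance from $q,L,a,T,\beta$. All results concern the diffusion, which describes a finite population only at time spacings well above one generation.

### B. The cost of removing degeneracy

**Proposition 1.** *Under Assumption 1, the path of $F$ on any interval of positive length determines the path of $M$ on that interval almost surely. The reconstruction rule does not depend on the clones or their fitnesses.*

*Proof.* It suffices to treat a bounded interval. Drifts and bracket rates are bounded, so realized covariations on the $j$th dyadic partition have $L^2$ error $O(2^{-j/2})$. They therefore converge almost surely, simultaneously on all dyadic subintervals. The right side of (2) is continuous, so the paths of $M(E)$ and $M(E')$ determine that of $M(E\cap E')$. Every genotype is an intersection of sets $E_i$ and their complements. ∎

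For finitely many reads, the relevant time scales are

$$
t_0=\min\{T,a\},\qquad t_\beta=\min\{T,a,\beta^{-2}\}.
$$

They coincide when $\beta\le t_0^{-1/2}$.

**Theorem 1 (perfect phylogenies).** *There is an absolute constant $c_0\in(0,1)$ such that, under Assumptions 1 and 2, for $q\ge3$ and $a\le c_0/q$,*

$$
\frac{c\,q}{a^2\,t_0}\ \le\ R_{\rm PPM}\ \le\ \frac{C\,q\,(\log q)^C}{a^2\,t_\beta}.
$$

**Theorem 2 (arbitrary genotypes).** *Let Assumptions 1 and 2 hold, let $4\le q\le2^L$, and put $k=\lfloor\log_2q\rfloor$.*

*(a) If $K$ is the least power of two with $K\ge\min\{L,k+1\}$, then*

$$
R_{\rm all}\le L\,(q\log L)^{C\log^2q}\;a^{-2K}\,t_\beta^{\,1-K}.
$$

*(b) If $K$ is the least power of two with $K\ge k$, and $a\le q^{-C}$, then*

$$
R_{\rm all}\ge q^{-CK}\,a^{-2K}\,t_0^{\,1-K}.
$$

In both theorems, the upper bound is attained in time polynomial in $q$, $L$ and the number of reads. The lower bounds hold even if the population is known to be neutral. They apply to every procedure, including those that enforce the constraints of [1] or [4].

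The two values of $K$ in Theorem 2 agree unless $k$ is a power of two and $L>k$. This gives the following.

**Corollary 1.** *Fix $q$ and $L$ as in Theorem 2, and suppose that $k$ is not a power of two or that $L=k$. If $T\ge a$ and $\beta\le a^{-1/2}$, then $R_{\rm all}=\Theta(a^{-(3K-1)})$ as $a\to0$.*

For example, the exponent is $5$ for $q=4$ and $L=2$. It is $11$ for $8\le q\le15$, and $23$ for $32\le q\le255$. Under the PPM model it is $3$ for every $q\ge3$.

**Corollary 2.** *Let $L=q-1$, $a=c_0/q$, $a\le T\le\infty$ and $\beta\le\sqrt q$. For all large $q$,*

$$
cq^4\le R_{\rm PPM}\le q^4(\log q)^C,\qquad e^{c\log^2q}\le R_{\rm all}\le e^{C\log^3q}.
$$

*Proof.* Only the lower bound on $R_{\rm all}$ needs more than substitution. The class contains all admissible states with at most $q'=\lfloor q^\gamma\rfloor$ clones. For a small absolute $\gamma>0$, Theorem 2(b) applies to $q'$. It gives $R_{\rm all}\ge q'^{-CK}q^{3K-1}\ge q^K$, where $K\ge\lfloor\log_2q'\rfloor$. ∎

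**Remark 1.** In Corollary 2, $O(q\log q)$ fully genotyped cells would reveal all clones in either class. The gap between the classes is therefore caused by bulk sequencing.

### C. Proofs of the upper bounds

Lemmas 1–5 are proved in Appendix A. For a solution of (1), call $\int\operatorname{Var}_{M_t}(s_t)\,dt$ its *energy*.

**Lemma 1.** *Let $M$ satisfy (1), with $s$ not necessarily bounded. If its energy up to a given time is at most $\eta$ almost surely, then its law up to that time is within TV distance $\sqrt\eta/2$ of the neutral law.*

**Lemma 2.** *Let $z$ be a continuous martingale in $[0,1]$ with $z_0=x>0$ and $d\langle z\rangle=z(1-z)\,dt$.*

*(a) $\|z_t\|_p\le x+pt$.*

*(b) $\mathbb P(\inf_{u\le t}z_u\le x/2)\le2e^{-x/(12t)}$.*

*(c) If $x\le1/200$, then with probability at least $0.98$, $z$ hits $0$ before it hits $100x$ and before time $2000x$.*

Put $W_0=c\,t_\beta/\log q$ with $c$ small. Both designs use a window $[0,W]$ with $W\le W_0\le1$. The energy on this window is at most $\beta^2W_0$. By Lemma 1 we may assume that $M$ is neutral, at a loss of $0.01$ in the success probability.

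Let $\bar M=W^{-1}\int_0^WM_t\,dt$. Absent clones stay absent. By Lemma 2(b) and a union bound, with probability at least $0.99$,

$$
\bar M\text{ has the same clones as }M_0,\quad\text{and}\quad\bar M\ge M_0/2.\tag{3}
$$

We estimate $\bar M$ on subcubes. Let $\mathcal F_t$ be generated by the path up to time $t$ and the reads taken strictly before $t$. Each $M_t(E)$ is a martingale in this filtration.

**Definition 2.** Divide $[0,W]$ into blocks $[m\tau,(m+1)\tau)$. A *$\tau$-tracker* of $E$ is a sequence $(Z_m)$ in which $Z_m$ is computed from the reads in block $m$. Put $e_m=Z_m-M_{m\tau}(E)$. The tracker has *$p$-size at most $\alpha$* if, for all $t\le W$ and all $m$,

$$
\big\|\sqrt{M_t(E)}\big\|_p\le\alpha,\qquad\|e_m\|_p\le\alpha\sqrt\tau,\qquad\big\|\mathbb E[e_m\mid\mathcal F_{m\tau}]\big\|_p\le\alpha\tau .
$$

**Lemma 3.** *Let $1/\tau$ be an integer. Reading site $i$ exactly $1/\tau$ times at the start of each block gives $\tau$-trackers of $E_i$ and its complement with $p$-size at most $Cp$. If $F_{i,0}\ge W$, the tracker of $E_i$ has $p$-size at most $Cp^2\sqrt{F_{i,0}}$.*

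Given two $\tau$-trackers $Z,Z'$ and $n\ge3$ consecutive blocks, numbered $0,\dots,n-1$, define

$$
\hat Z=\frac1{n\tau}\sum_{\substack{0\le m,m'\le n-2\\|m-m'|\le1}}(Z_{m+1}-Z_m)(Z'_{m'+1}-Z'_{m'})+\frac1n\sum_{m=0}^{n-1}Z_mZ'_m .\tag{4}
$$

**Lemma 4.** *Let $Z,Z'$ be $\tau$-trackers of $E,E'$ with $2p$-sizes at most $\alpha,\alpha'$. Their errors may be dependent.*

*(a) If $W=n\tau$, then $\|\hat Z-\bar M(E\cap E')\|_p\le Cp^3\alpha\alpha'n^{-1/2}$.*

*(b) Suppose that $\tau=n^{-2}$, that $W$ is a multiple of $1/n$, and that $\alpha=\alpha'\ge1$. Applying (4) to successive groups of $n$ blocks gives a $\sqrt\tau$-tracker of $E\cap E'$ with $p$-size at most $Cp^3\alpha^2$.*

**Lemma 5 (after [15]).** *Let a state have at most $q$ clones, each of mass at least $a/2$. Suppose that its mass on every subcube of codimension at most $\log_2(2q)$ is available to within*

$$
\varepsilon=\frac{a}{5\,(2q)^{\log_2(2q)}}.
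$$

*Then its clones can be found in time polynomial in $q$ and $L$.*

*Proof of the upper bound in Theorem 1.* Write $f_i=F_{i,0}\ge a$. With $Ca^{-2}\log q$ reads per site at time $0$, Hoeffding's inequality gives estimates with $|\hat f_i-f_i|\le a/4$ for all $i$, with probability at least $0.99$. Set

$$
p=\lceil2\log q\rceil+5,\qquad n=\lceil Cp^{14}/a\rceil,\qquad d=\lceil n/W_0\rceil,\qquad\tau=1/d,\qquad W=n/d .
$$

Let $\hat Z_{ij}$ be (4) applied to the trackers of $E_i$ and $E_j$. Lemmas 3 and 4(a) give

$$
\|\hat Z_{ij}-\bar M(E_i\cap E_j)\|_p\le Cp^7\sqrt{f_if_j/n}.
$$

A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Hence, with probability at least $0.99$, every pair has error at most

$$
\tfrac1{10}\sqrt{af_if_j}\le\tfrac1{10}\min\{f_i,f_j\}.
$$

If one of $i,j$ is an ancestor of the other, (3) gives $\bar M(E_i\cap E_j)\ge\frac12\min\{f_i,f_j\}$. Otherwise this mass is zero. The test $\hat Z_{ij}>\frac14\min\{\hat f_i,\hat f_j\}$ therefore finds exactly the ancestor–descendant pairs.

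The frequency of an ancestor exceeds that of its descendant by at least $a$, so the $\hat f_i$ orient these pairs correctly. This recovers the tree with probability at least $0.96$. The trackers use $nd\le2n^2/W_0$ reads per site, which gives the bound. ∎

*Proof of Theorem 2(a).* Write $K=2^r$, where $r\ge1$, and take $\varepsilon$ from Lemma 5. Set

$$
p=\lceil K\log(3L)\rceil+5,\quad b=C(Kp)^3,\quad n=\lceil e^2b^{4K}\varepsilon^{-2}\rceil,\quad d=\lceil n/W_0\rceil,\quad W=n/d .
$$

For $0\le j<r$ put $\tau_j=d^{-2^{r-1-j}}$. Thus $\tau_{j+1}=\sqrt{\tau_j}$ for $j<r-1$, and $\tau_{r-1}=1/d$.

We claim that, for $0\le j<r$, every subcube of codimension at most $2^j$ has a $\tau_j$-tracker with $2^{r-j}p$-size at most $b^{2^{j+1}-1}$. Lemma 3 gives the case $j=0$, with the constant $1$ tracking the whole cube. A subcube of codimension at most $2^{j+1}$ is the intersection of two of codimension at most $2^j$. Lemma 4(b) therefore gives the induction step.

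Lemma 4(a) now estimates $\bar M$ on each subcube of codimension at most $K$, with $L^p$ error at most $b^{2K}n^{-1/2}\le\varepsilon/e$. There are at most $(3L)^K$ such subcubes. With probability at least $0.99$, all errors are at most $\varepsilon$. By (3) and Lemma 5, we recover the clones.

The number of reads is

$$
LW\tau_0^{-2}=Lnd^{K-1}\le Ln^K(2/W_0)^{K-1}.
$$

Substituting $n$ and using $K=O(\log q)$ gives the stated bound. Only the polynomially many estimates requested by Lemma 5 need to be computed. ∎

### D. Proofs of the lower bounds

We use a small amount of artificial selection to keep the mutation frequencies of two different populations close. Lemma 1 shows that this selection is hard to distinguish from neutral drift.

The squared Hellinger distance between Bernoulli laws satisfies

$$
H(x,y):=1-\sqrt{xy}-\sqrt{(1-x)(1-y)}\le\min\Big\{|x-y|,\ \frac{(x-y)^2}{x(1-x)}\Big\}.\tag{5}
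$$

**Definition 3.** Let $J$ be a set of sites. States $\mu,\mu'$ are *$(J,\Delta)$-confusable* if there are jointly defined processes $M,M'$ on $[0,T]$, and an event $\mathcal G$ of probability at least $0.9$, such that:

1. the laws of $M,M'$ are within TV distance $0.05$ of the neutral laws started from $\mu,\mu'$;
2. on $\mathcal G$, we have $F_{i,t}=F'_{i,t}$ for all $t$ and all $i\notin J$;
3. $\mathbb E\big[\mathbb 1_{\mathcal G}\sup_{i\in J,\,t\le T}H(F_{i,t},F'_{i,t})\big]\le\Delta$.

**Lemma 6.** *Let $\mu,\mu'$ be $(J,\Delta)$-confusable. Consider a test between the neutral populations started from them that makes at most $n$ queries at sites in $J$. If its two error probabilities sum to at most $0.3$, then $n\ge1/(8\Delta)$.*

*Proof.* Fix a pair of paths in $\mathcal G$, and let $H_*$ be the supremum in Definition 3. Induction on the decision tree shows that the Hellinger affinity of the two transcripts is at least $(1-H_*)^n$. Their TV distance is therefore at most $\sqrt{2nH_*}$. Averaging over the paths and applying Jensen's inequality gives

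$$
0.7\le0.05+0.05+0.1+\sqrt{2n\Delta}.\qquad∎
$$

The next two lemmas are proved in Appendix B.

**Lemma 7.** *Let $q\ge3$ and $a\le c_0/q$. Let $\mu$ be the PPM state on the star tree in which clone $1$ has mass $1/2$ and clones $2,\dots,q-1$ have mass $a$. For $j\ge2$, obtain $\mu^j$ by making $j$ a child of $1$ and moving mass $a$ from clone $1$ to the root. Then $\mu,\mu^j$ are $(\{j\},Ca^2t_0)$-confusable.*

**Lemma 8.** *Take $q,k,K,a$ as in Theorem 2(b), and set all sites after the $k$th to zero. Let $o$ be the genotype carrying all of the first $k$ mutations. Let $\mu$ be uniform on $\{0,1\}^k\setminus\{o\}$, and put*

$$
\mu'(g)=\mu(g)+a\prod_{i\le k}(2g_i-1).
$$

*Then $\mu,\mu'$ are $(\{1,\dots,k\},\,q^{CK}a^{2K}t_0^{K-1})$-confusable.*

*Proof of the lower bound in Theorem 1.* Run a successful procedure on the neutral population started from the state $\mu$ of Lemma 7. Some site $j\ge2$ receives at most $R/(q-2)$ queries in expectation. Put $n=10R/(q-2)$.

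Turn the procedure into a test as follows. Abort it if it is about to exceed $n$ queries at site $j$. Declare $\mu$ if it finishes and outputs the star, and declare $\mu^j$ otherwise. By Markov's inequality, the two error probabilities are at most $0.2$ and $0.1$. Lemmas 6 and 7 give $n\ge c/(a^2t_0)$. ∎

*Proof of Theorem 2(b).* Both states in Lemma 8 have at most $q$ clones, each of mass at least $a$. Only $\mu'$ contains $o$. A successful procedure thus gives a test whose errors sum to at most $0.2$. Apply Lemma 6 with $n=R$. ∎

## VI. Conclusion and future work

Under Wright–Fisher drift, perfectly observed mutation frequencies determine the clones without any phylogenetic assumption. With finitely many reads, the cost is set by the short life of rare clones and by the number of sites that must be linked to expose them. In the setting of Corollary 2, this cost is about $q^4$ for perfect phylogenies and superpolynomial in general.

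Three gaps remain in our bounds. The powers $\log^2q$ and $\log^3q$ in Corollary 2 differ. The exponent of $a$ is undetermined when $\lfloor\log_2q\rfloor$ is a power of two smaller than $L$. We also do not claim optimality when $\beta>t_0^{-1/2}$.

All our costs are worst-case. It would be useful to know the cost for the uniformly random trees of [1], and for phylogenies that allow only a few losses of each mutation.

## Appendix A. Proofs of Lemmas 1–5

*Proof of Lemma 1.* The bracket of $\Lambda=\sum_g\int s(g)\,dN(g)$ is the energy. By Novikov's criterion, $d\mathbb Q=e^{-\Lambda-\langle\Lambda\rangle/2}\,d\mathbb P$ defines a probability measure.

We have $d\langle N(g),\Lambda\rangle=M(g)(s(g)-\bar s)\,dt$. Girsanov's theorem and well-posedness therefore show that $M$ is neutral under $\mathbb Q$. Finally, $\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E\langle\Lambda\rangle/2\le\eta/2$, and Pinsker's inequality gives the claim. ∎

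*Proof of Lemma 2.* (a) By Itô's formula and Hölder's inequality, $y=\mathbb Ez_t^p$ satisfies $y'\le\frac{p(p-1)}2y^{1-1/p}$. Hence $(y^{1/p})'\le p$.

(b) Until $|z-x|$ reaches $x/2$, the bracket grows at rate at most $3x/2$. Apply the exponential martingale inequality to the stopped process.

(c) The probability of reaching $100x$ is at most $0.01$. On $(0,100x)$ the function $\phi(z)=4z\log(100x/z)$ is nonnegative and satisfies $\frac12z(1-z)\phi''(z)\le-1$. The expected exit time is therefore at most $\phi(x)<20x$. Markov's inequality finishes the proof. ∎

*Proof of Lemma 3.* The sample proportion is conditionally unbiased. By Bernstein's inequality, its conditional $L^p$ error is at most $Cp(\sqrt{F_{i,m\tau}\,\tau}+\tau)$. This gives the first claim. If $F_{i,0}\ge W$, then $\tau\le F_{i,0}$, and Lemma 2(a) gives $\|\sqrt{F_{i,t}}\|_p\le\sqrt{2pF_{i,0}}$. This gives the second. ∎

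*Proof of Lemma 4.* Let $I$ be the union of the $n$ blocks, and put $\gamma=Cp^3\alpha\alpha'$. We show that

$$
\hat Z=\frac1{n\tau}\int_IM_t(E\cap E')\,dt+\mathcal N+\mathcal R,\qquad\|\mathcal N\|_p\le\frac\gamma{\sqrt n},\quad\|\mathcal R\|_p\le\gamma\Big(\frac1n+\sqrt\tau\Big),\tag{6}
$$

where $\mathcal N$ has conditional mean zero at the start of $I$.

Let $\delta_m$ be the increment of $M(E)$ over block $m$. Put

$$
\xi_m=e_m-\mathbb E[e_m\mid\mathcal F_{m\tau}],\qquad v_m=\delta_m-\xi_m,
$$

and use primes for $E'$. The variables $\delta_m,\xi_m,v_m$ are measurable at the end of block $m$ and centered given its start. Their $L^{2p}$ norms are at most $Cp\alpha\sqrt\tau$, by Definition 2 and the Burkholder–Davis–Gundy inequality.

We have $Z_{m+1}-Z_m=v_m+\xi_{m+1}$, up to a term of $L^{2p}$ norm at most $2\alpha\tau$. Dropping these terms changes (4) by at most $\gamma\sqrt\tau$ in $L^p$. Now expand

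$$
\sum_{|m-m'|\le1}(v_m+\xi_{m+1})(v'_{m'}+\xi'_{m'+1}).
$$

For $1\le l\le n-2$, the products in which both factors have index $l$ add up to $(v_l+\xi_l)(v'_l+\xi'_l)=\delta_l\delta'_l$. Replacing the corresponding products for $l=0$ and $l=n-1$ by $\delta_l\delta'_l$ changes (4) by at most $\gamma/n$.

Group the products with unequal indices by their larger index. These groups have bounded size and form martingale differences. Let $\Gamma_t$ be the right side of (2). The variables $\delta_l\delta'_l-\int_{\text{block }l}\Gamma_t\,dt$ are also martingale differences.

Since $|\Gamma_t|\le\sqrt{M_t(E)M_t(E')}$, all these differences have $L^p$ norm at most $Cp^2\alpha\alpha'\tau$. Let $\mathcal N$ be their sum divided by $n\tau$. The inequalities of Burkholder and Minkowski give $\|\mathcal N\|_p\le\gamma/\sqrt n$.

Finally, for $t$ in block $m$,

$$
\|Z_mZ'_m-M_t(E)M_t(E')\|_p\le\gamma\sqrt\tau .
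$$

Adding the second term of (4) and using (2) proves (6), after enlarging $C$.

Part (a) follows because $n\tau=W\le1$. In part (b), $I$ has length $1/n=\sqrt\tau$. The average of the martingale $M(E\cap E')$ over $I$ differs from its value at the start of $I$ by a conditionally centered variable of norm at most $Cp/\sqrt n$. By (6), the new error is $O(\gamma/\sqrt n)$ and its conditional mean is $O(\gamma/n)$, as required. ∎

*Proof of Lemma 5.* We find the clones of the projection onto the first $i$ sites, by induction on $i$. Extending the previous clones by one bit gives a set $\mathcal S$ of at most $2q$ candidates that contains the new ones.

Call a subcube *good* if it contains at most $2q\,2^{-h}$ candidates, where $h$ is its codimension. We maintain a good subcube $Q_x\ni x$ for each $x\in\mathcal S$, starting with the whole cube. Put $n_x=|Q_x\cap\mathcal S|$.

Suppose that some candidate $y\in Q_x\setminus\{x\}$ has $n_y>n_x/2$. Split $Q_x$ at a site where $x$ and $y$ differ. A half with at most $n_x/2$ candidates is good. Assign it to whichever of $x,y$ it contains. This strictly decreases $\sum_xn_x$, so the process stops within $4q^2$ steps.

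At the end, each $Q_x$ has codimension at most $\log_2(2q)$, and $n_y\le n_x/2$ for every other candidate $y\in Q_x$. In increasing order of $n_x$, estimate the mass of $x$ by the given estimate for $Q_x$ minus the estimates for its other candidates.

By induction the error is at most $\varepsilon(2q)^{\log_2n_x}\le a/5$. The candidates whose estimates exceed $a/4$ are therefore exactly the clones of the projection. ∎

## Appendix B. Proofs of Lemmas 7 and 8

### A. Intermediary results

Suppose that a state-valued process has the brackets in (1) and a drift $b(g)$ that sums to zero and vanishes on absent clones. Then it satisfies (1) with $s=b/M$, and its energy accumulates at rate

$$
\sum_gb(g)^2/M(g).\tag{7}
$$

In both constructions we switch the drift off if the energy reaches $0.01$. Lemma 1 then gives the first condition of Definition 3.

The drifts come from the barrier $V(y)=-\log(1-|y|^2)$ on the open unit ball.

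**Lemma 9.** *Let $Y_0=0$. Before a stopping time $\zeta$, suppose that $Y$ lies in the open unit ball and satisfies*

$$
dY=d\mathcal M-\lambda_t\nabla V(Y)\,dt,
$$

*where $\mathcal M$ is a continuous local martingale with $\operatorname{tr}d\langle\mathcal M\rangle\le\lambda_t\,dt$. If $\mathbb E\int_0^\zeta\lambda_t\,dt<\infty$, then $\sup_{t<\zeta}|Y_t|<1$ almost surely, and*

$$
\mathbb E\int_0^\zeta\lambda_t|\nabla V(Y_t)|^2\,dt\le4\,\mathbb E\int_0^\zeta\lambda_t\,dt .
$$

*Proof.* The Hessian of $V$ is $2(1-|y|^2)^{-1}I+\nabla V\nabla V^\top$. Its operator norm is at most $2+\frac32|\nabla V|^2$. By Itô's formula, the drift of $V(Y)$ is at most $\lambda_t(1-\frac14|\nabla V|^2)$.

Stop when $V(Y)$ reaches a level $v$ and take expectations. The probability of reaching $v$ is at most $v^{-1}\mathbb E\int_0^\zeta\lambda_t\,dt$, and the stated inequality holds up to that time. Let $v\to\infty$. ∎

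Thus the locally Lipschitz equations below cannot cease to have a solution by reaching the unit sphere.

### B. Proof of Lemma 7

Let $M$ be neutral and started from $\mu$. Write $F$ for the abundance of clone $j$, $X$ for the total abundance of the root and clone $j$, and $X'$ for the abundance of clone $1$. Let $\pi M$ be the process obtained by deleting site $j$. For small $c_0$ we have $X_0,X'_0\ge1/4$.

Let $\zeta$ be the first time at which one of the following occurs:

- time reaches $\min\{T,2000a\}$;
- $F$ reaches $a^4$ or $100a$;
- $X$ or $X'$ reaches $1/8$;
- the energy of the process $M'$ defined below reaches $0.01$.

*Construction.* Before $\zeta$, define $B$ by

$$
\frac{dF}F=\frac{dX}X+\sqrt{\frac1F-\frac1X}\;dB .
$$

By (2), $B$ is a Brownian motion up to $\zeta$ and has zero bracket with $\pi M$.

Let $\rho^2=C_1at_0$, with $C_1$ a large constant chosen below. We take $c_0$ small enough that $\rho^2\le a$. Put $\lambda=C(\rho^{-2}+F^{-1})$, and define $F'=Fe^{\rho Y}$, where $Y_0=0$ and

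$$
\rho\,dY=\frac{dX'}{X'}-\frac{dX}X+\Big(\sqrt{\tfrac1{F'}-\tfrac1{X'}}-\sqrt{\tfrac1F-\tfrac1X}\Big)dB-\rho\lambda V'(Y)\,dt .
$$

When $|Y|<1$, the coefficient of $dB$ is at most $\sqrt{2F}\,(2\rho/F+8)$ in absolute value. The bracket rate of $Y$ is therefore at most $\lambda$. By Lemma 9, $|Y|<1$ up to $\zeta$. Itô's formula gives

$$
\frac{dF'}{F'}=\frac{dX'}{X'}+\sqrt{\frac1{F'}-\frac1{X'}}\;dB+u\,dt,\qquad u=\frac12\Big(\frac1{F'}-\frac1F\Big)-\rho\lambda V'(Y).
$$

Define $M'$ on the tree of $\mu^j$. Give mass $X$ to the root, $X'-F'$ to clone $1$, and $F'$ to clone $j$. Give the other clones their masses under $M$. Then $M'_0=\mu^j$ and $\pi M'=\pi M$.

The equation for $F'$ gives $d\langle F'\rangle=F'(1-F')\,dt$. For each clone $g$ of the projection, it also gives

$$
d\langle F',\pi M(g)\rangle=F'\,\big(\mathbb 1_{g=\text{clone }1}-\pi M(g)\big)\,dt .
$$

So $M'$ has the brackets in (1). Its drift is $F'u$ on clone $j$ and $-F'u$ on clone $1$.

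After $\zeta$, continue $M'$ neutrally. The two projections start from the same state and have the same law. We may therefore couple the continuations so that $\pi M'=\pi M$ at all times. This gives the second condition of Definition 3.

*Energy.* Before $\zeta$ we have $F\rho^2\lambda\le Ca$. By (7), the energy rate is at most

$$
2F'u^2\le Ca\big(F^{-1}+\lambda|V'(Y)|^2\big).
$$

Itô's formula for $-\log F$, together with $F\ge a^4$, gives $\mathbb E\int_0^\zeta F^{-1}dt\le12\log(1/a)$. Also $\zeta\le2000\,t_0$. By Lemma 9, the expected energy is at most

$$
Ca\big(t_0/\rho^2+\log(1/a)\big)=C/C_1+Ca\log(1/a).
$$

Choose $C_1$ large and then $c_0$ small, so that this is at most $10^{-4}$. The energy then reaches $0.01$ with probability at most $0.01$.

Let $\mathcal G=\{\zeta=T\}\cup\{F_\zeta=a^4\}$. Apply Lemma 2(c) to $F$, and Lemma 2(b) to $X$ and $X'$. For small $c_0$, this gives $\mathbb P(\mathcal G)\ge0.9$.

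*Reads.* Up to $\zeta$, (5) gives $H(F,F')\le CF\rho^2\le Ca^2t_0$.

On $\mathcal G\cap\{\zeta<T\}$, the frequency $F$ has fallen below $a/2$ before time $T$. By Lemma 2(b), this event has probability at most $24t_0/a$. On it, $F$ and $F'$ continue as martingales started at or below $2a^4$.

By Doob's inequality, a martingale in $[0,1]$ started at $x$ has expected supremum at most $x(1+\log(1/x))$. By (5), the times after $\zeta$ thus contribute at most

$$
(24t_0/a)\cdot Ca^4\log(1/a)\le Ca^2t_0
$$

to the third condition of Definition 3. ∎

### C. Proof of Lemma 8

Write $K=2^r$. Then $r\ge1$ and $K/2<k\le K$.

*Coordinates.* For $S\subseteq\{1,\dots,k\}$, let $\chi_S(g)=\prod_{i\in S}(2g_i-1)$. Describe a state by the means $x=(x_S)_{0<|S|<k}$ of these characters and by the mass $z$ of $o$. Fourier inversion at $o$ shows that the remaining nonconstant character has mean

$$
2^kz-1-\sum_Sx_S .
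$$

So $(x,z)$ are affine coordinates, and the state is a $q^C$-Lipschitz function of them. The states $\mu,\mu'$ have coordinates $(x_0,0)$ and $(x_0,a)$, with the same $x_0$.

Assign $x_S$ to *level* $\lceil\log_2|S|\rceil$ and $z$ to level $r$. Order the coordinates by level, with $z$ last.

Let $\Gamma(x,z)$ be the covariance matrix of $(\chi_S)_{0<|S|<k}$ in the state $(x,z)$. By (1), it is the bracket rate of $x$. We claim that $\Gamma(x_0,0)\succeq I/q$.

Indeed, let $f=c_\emptyset+\sum_{0<|S|<k}c_S\chi_S$. This function is orthogonal to $\chi_{\{1,\dots,k\}}$, so $|f(o)|\le\sum_{g\ne o}|f(g)|$. Parseval's identity and the Cauchy–Schwarz inequality give

$$
2^k\sum_{S\neq\emptyset}c_S^2\le\sum_gf(g)^2\le2^k\sum_{g\ne o}f(g)^2 .
$$

Choosing $c_\emptyset$ to center $f$ under $\mu$ proves the claim.

Consequently, there is $\rho_*=q^{-C}$ such that, on the region $|x-x_0|\le2\rho_*$, $0\le z\le\rho_*$:

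- every genotype of $\{0,1\}^k$ other than $o$ has mass at least $1/(2q)$;
- the frequencies of the $k$ sites lie in $[1/4,3/4]$;
- the eigenvalues of $\Gamma$ lie in $[1/(2q),q]$.

Let $\sigma$ be the lower triangular Cholesky factor of $\Gamma$, and let $\sigma^j$ be its rows of level $j$. The Cholesky map has derivative $\sigma\,\Phi(\sigma^{-1}\,d\Gamma\,\sigma^{-\top})$, where $\Phi$ takes the lower triangle and halves the diagonal. It is therefore $q^C$-Lipschitz on the convex set of matrices with the above spectral bounds.

The rows $\sigma^j$ depend only on the leading submatrix of $\Gamma$ indexed by levels at most $j$. Since $\chi_S\chi_{S'}=\chi_{S\triangle S'}$, this submatrix involves only characters of degree at most $2^{j+1}$. If $j+1<r$, that degree is below $k$. Hence

$$
\sigma^j\text{ is a }q^C\text{-Lipschitz function of the coordinates of levels at most }j+1.\tag{8}
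$$

For $z>0$, the Cholesky factor of the bracket rate of $(x,z)$ has $\sigma$ as its leading block. Call its last row $\omega(x,z)$. This row is smooth for $z>0$. Pad $\sigma$ with a zero column, and let $B$ be a Brownian motion of dimension $2^k-1$.

*Construction.* Let $C_1$ be a large constant, and set

$$
w=2000a,\qquad\theta^2=\frac{q^{-C_1}}{t_0},\qquad\rho_{r+1}=\rho_r=100a,\qquad\rho_j=\frac{\rho_{j+1}^2}\theta\quad(j<r).
$$

If the exponent in the hypothesis $a\le q^{-C}$ is large enough, then $\theta\ge1$, the $\rho_j$ are nondecreasing in $j$, and $(r+1)\rho_r\le\rho_*$. Put $\psi_t=\min\{1,\,2-t/w\}$ for $t\le2w$.

Let $M$ and $M'$ have coordinates $(X,0)$ and $(X',z)$, where

$$
X=x_0+\rho_*Y^*,\qquad X'=X+\psi_t\sum_{j=0}^r\rho_jY^j .
$$

Here $Y^j$ is supported on the $x$-coordinates of level $j$, and is omitted if there are none. All the $Y$'s start at zero, $z_0=a$, and

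$$
\begin{aligned}
dY^*&=\rho_*^{-1}\sigma(X,0)\,dB-\lambda_*\nabla V(Y^*)\,dt,\\
dY^j&=(\psi_t\rho_j)^{-1}\big(\sigma^j(X',z)-\sigma^j(X,0)\big)\,dB-\lambda_j\nabla V(Y^j)\,dt,\\
dz&=\omega(X',z)\,dB .
\end{aligned}
$$

Once $z$ hits zero, hold it there and continue the other equations. Run the system until time $\min\{T,2w\}$. Stop early if $z$ reaches $100a$, if $z>0$ at time $w$, or if the combined energy of $M$ and $M'$ reaches $0.01$. Let $\mathcal G$ be the event that there is no early stop.

While the system runs, $z\le\psi_t\rho_r$. As long as the $Y$'s lie in their unit balls, both states lie in the region above, and (8) gives

$$
|\sigma^j(X',z)-\sigma^j(X,0)|\le q^C\psi_t\rho_{j+1}.
$$

Lemma 9 therefore applies with $\lambda_*=q^C$ and $\lambda_j=q^C\rho_{j+1}^2/\rho_j^2$. So the $Y$'s never leave their balls.

By construction,

$$
dX=\sigma(X,0)\,dB+u\,dt,\qquad dX'=\sigma(X',z)\,dB+u'\,dt,
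$$

where

$$
u=-\rho_*\lambda_*\nabla V(Y^*),\qquad u'=u+\sum_j\rho_j\big(\dot\psi_tY^j-\psi_t\lambda_j\nabla V(Y^j)\big).
$$

Thus both processes have the brackets in (1). After an early stop, continue each neutrally. On $\mathcal G$, if $T>2w$, then $z_{2w}=\psi_{2w}=0$ and hence $M_{2w}=M'_{2w}$. In that case, continue both along the same neutral path.

*Energy.* The abundance of $o$ has no drift, and the other abundances are at least $1/(2q)$. By (7), the combined energy rate is at most $q^C(|u|^2+|u'|^2)$. Our choices give

$$
\rho_j^2\lambda_j^2\le q^C\theta^2,\qquad\rho_*^2\lambda_*^2\le q^C,\qquad\rho_j|\dot\psi_t|\le1 .
$$

The system runs for a time at most $4000\,t_0$. By Lemma 9, its expected energy is at most $q^Ct_0\theta^2=q^{C-C_1}$, where $C$ does not depend on $C_1$. Choose $C_1$ so that this is at most $10^{-4}$.

The process $z$ is a martingale with bracket rate $z(1-z)$. Lemma 2(c) and Markov's inequality for the energy now give $\mathbb P(\mathcal G)\ge0.97$.

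*Reads.* The frequency of site $i\le k$ is $(1+x_{\{i\}})/2$, which depends only on level $0$. On $\mathcal G$ we therefore have $|F_{i,t}-F'_{i,t}|\le\rho_0$ while the system runs, and equality afterwards. By (5), for all $i$ and $t\le T$,

$$
H(F_{i,t},F'_{i,t})\le C\rho_0^2=C\,(100a)^{2K}\,\theta^{-2(K-1)}\le q^{CK}a^{2K}t_0^{K-1}.
$$

The remaining sites have frequency zero in both processes. All conditions of Definition 3 hold. ∎
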